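# A Short Proof of the Estimation and Regret Guarantees for Multi-Task Representation Learning in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the analysis by Lin, Moothedath and Vaswani (2024) of LRRL-AltGDMin, a greedy algorithm for $T$ linear contextual bandits whose $d$-dimensional parameters span an $r$-dimensional subspace. We give a short, self-contained proof of their estimation guarantee and their $\widetilde O(\sqrt{rNT})$ regret bound, under their hypotheses. Two identities do most of the work: one for a Gaussian matrix conditioned on its responses, and one for the projection step. The Gaussian hypothesis, in the form used in their regret proof, forces the regret to vanish. We therefore also treat $K$ Gaussian arms, where the regret is positive and the played features are not Gaussian. The same argument gives the regret bound there, under explicit conditions on the target accuracy and the confidence level.

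## 1. Introduction

In a linear contextual bandit, a learner repeatedly chooses among actions described by feature vectors and observes a noisy linear reward. When many such tasks share a low-dimensional representation, pooling their data should make each one easier. The pooled estimation problem, however, is nonconvex.

Lin, Moothedath and Vaswani (2024), henceforth LMV, solve it by alternating gradient descent and minimization (AltGDmin), and play greedily between updates. Their main results are an estimation guarantee (their Theorem 5.3) and a regret bound built on it (their Theorem 5.4). We reprove both, using only textbook concentration inequalities.

## 2. Problem Setting

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. A *basis* is a $d\times r$ matrix with orthonormal columns. As in LMV, $\mathrm{SD}(B,B^\star)=\|(I-BB^\top)B^\star\|_F$, which dominates the operator-norm distance. The positive constants $c,C$ may change from line to line. All constants are absolute, except that under Assumption 2.3 they may depend on $K$. We take $d\ge2$ and, like LMV, treat epoch lengths, block sizes and iteration counts as positive integers.

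### 2.1. Problem Formulation

In round $i\le N$, task $t\le T$ plays an action with feature $\phi_{i,t}\in\mathbb R^d$ and observes
$$y_{i,t}=\phi_{i,t}^\top\theta_t^\star+\eta_{i,t},$$
with independent noise $\eta_{i,t}\sim\mathcal N(0,\sigma_\eta^2)$. If $\phi^\star_{i,t}$ is the feature of the best available action, the regret is
$$\mathcal R_{N,T}=\sum_{i,t}R_{i,t},\qquad R_{i,t}=(\phi^\star_{i,t}-\phi_{i,t})^\top\theta_t^\star\ge0 .$$

### 2.2. Preliminaries

The matrix $\Theta^\star=[\theta_1^\star\cdots\theta_T^\star]$ has rank $r$ and nonzero columns. Write $\Theta^\star=B^\star W^\star$, with $B^\star$ a basis. Let $\sigma^\star_{\max},\sigma^\star_{\min}$ be its extreme nonzero singular values, and put
$$\kappa=\sigma^\star_{\max}/\sigma^\star_{\min},\qquad \nu=\sigma_\eta/\min_t\|\theta_t^\star\|.$$
Thus $\nu^2$ is LMV's noise-to-signal ratio. Their assumptions are the following two.

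**Assumption 2.1 (Gaussian design).** The played features $\phi_{i,t}$ are i.i.d. $\mathcal N(0,I_d)$, independent of the noise. For the regret bound, each $\phi^\star_{i,t}$ is also $\mathcal N(0,I_d)$.

The second sentence records how LMV apply this assumption in the proof of their Lemma C.1. Some such hypothesis is needed, since nothing else constrains the best action.

**Assumption 2.2 (Incoherence).** For some $\mu\ge1$ and all $t$, $\|\theta_t^\star\|^2\le\mu^2r\,\sigma_{\max}^{\star2}/T$.

Assumption 2.2 is in force throughout. As an alternative to Assumption 2.1, we consider a model in which greedy selection changes the law of the played features.

**Assumption 2.3 (Gaussian arms).** In each round, each task is offered $K\ge2$ arms with fresh i.i.d. $\mathcal N(0,I_d)$ features. Ties are broken independently of the features.

### 2.3. Contributions

The simplest earlier analysis we know is that of Vaswani (2024), whose steps are also followed by LMV and by Singh and Vaswani (2024). The table compares it with ours.

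| Step | Earlier argument | This paper |
|---|---|---|
| Minimization | Expansion of the least-squares solution and seven derived bounds, including one on $\sigma_{\min}(W)$ | Comparison with one competitor |
| Gradient | Bernstein's inequality and nets on two spheres | Conditioning makes the error Gaussian |
| Projection | A quotient estimate, valid within distance $c/(\sqrt r\kappa^2)$ | An identity, which gives a basin of constant radius |
| Initialization | A separate sample for the threshold, four imported results, and Wedin's theorem | The same conditioning, one net, and Weyl's inequality |

We also show that Assumption 2.1 forces zero regret, which proves LMV's regret theorem at once. Under Assumption 2.3 the estimator really is needed, and one extra paragraph extends our analysis of it to greedily selected features. LMV leave the treatment of such features to future work.

## 3. Related Work

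**Multi-task supervised learning.** AltGDmin with truncated spectral initialization is due to Nayer and Vaswani (2023). Vaswani (2024) simplified its analysis. Singh and Vaswani (2024) treated noise, and used the Gaussian conditional mean to compute the expectation of the initial matrix. Collins et al. (2021) obtained a constant basin for the closely related FedRep, without noise and with at least order $\kappa^4r^3\log T$ samples per task per iteration. Our initialization argument discards a multiple of the identity, as in the method of moments of Tripuraneni et al. (2021).

**Tools.** Gaussian conditioning is a standard way to analyze iterative algorithms (Bolthausen, 2014; Chandrasekher et al., 2023). That orthonormalization has only a second-order effect is familiar in manifold optimization (Jiang et al., 2017). Identity (8) below is an elementary form of this fact.

**Multi-task and greedy bandits.** Yang et al. (2021) analyze a batched greedy algorithm with an exact nonconvex solver. The recent work of Lin and Moothedath (2026) uses AltGDmin and retains the Gaussian assumption on played features. Greedy play with random contexts is studied by Han et al. (2020) and Bastani et al. (2021). We use the known principle that greedy regret can be quadratic in the estimation error (Rusmevichientong and Tsitsiklis, 2010; Bastani et al., 2021).

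## 4. The Algorithm: LRRL-AltGDMin

Let $M=\lceil\log_2\log_2N\rceil$, $\mathcal G_0=0$, $\mathcal G_M=N$, and $\mathcal G_m=N^{1-2^{-m}}$ for $0<m<M$. Epoch $m$ has $\Delta_m=\mathcal G_m-\mathcal G_{m-1}$ rounds. During it, task $t$ maximizes $\phi^\top\widehat\theta_t^{(m-1)}$, where $\widehat\theta_t^{(0)}=0$.

The epoch's data are then split into $2L$ equal blocks, or $2L+1$ when $m=1$. A block of size $n$ gives each task a design $\Phi_t\in\mathbb R^{n\times d}$ and rewards $Y_t\in\mathbb R^n$.

**Initialization** (first epoch, one block). Set $\alpha=\frac{9\kappa^2\mu^2}{nT}\sum_t\|Y_t\|^2$. Obtain $h_t$ from $Y_t$ by zeroing the entries of magnitude above $\sqrt\alpha$. Let $B_0$ consist of the top $r$ left singular vectors of
$$X=\tfrac1n[\Phi_1^\top h_1\ \cdots\ \Phi_T^\top h_T].$$

**Iteration** ($L$ times per epoch, starting from the current basis $B$).

1. On a fresh block, set $w_t=(\Phi_tB)^\dagger Y_t$ and $W=[w_1\cdots w_T]$.
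2. On another fresh block, set $\nabla=\frac1n\sum_t\Phi_t^\top(\Phi_tBw_t-Y_t)w_t^\top$.
3. With $\gamma=0.4/\sigma_{\max}^{\star2}$, compute a QR factorization $B-\gamma\nabla=B^+R$. The next basis is $B^+$.

The epoch returns its final basis $\widehat B^{(m)}$ and the fitted vectors $\widehat\theta_t^{(m)}=Bw_t$ from its last minimization step.

On two points we follow LMV's proofs rather than their pseudocode: sums are divided by the number of samples they contain, and $w_t$ is paired with the basis to which it was fitted. Theorem 5.4(a) does not depend on either choice.

## 5. Analysis of LRRL-AltGDMin

For $\tau\ge1$, call a block *$(\omega,\tau)$-large* if
$$n\ge\omega^{-2}(r+\log T+\tau),\qquad nT\ge\omega^{-2}\mu^2\kappa^4r^2(d+\tau).\tag{1}$$
Let $\omega_0$ be a sufficiently small constant. The first two theorems replace LMV's intermediate results.

**Theorem 5.1 (Initialization).** *Suppose $\nu\le1$, and the initialization block has i.i.d. standard Gaussian features and is $(\omega,\tau)$-large, with $\omega\le\omega_0$. Then $\mathrm{SD}(B_0,B^\star)\le C\omega$ with probability at least $1-e^{-\tau}$.*

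To cover both models, we allow the features of task $t$ to be i.i.d. copies of
$$\phi=(I-u_tu_t^\top)g+\xi u_t.\tag{2}$$
Here $u_t$ is zero or a fixed unit vector, $g\sim\mathcal N(0,I_d)$, and $\xi$ is an independent maximum of $K$ independent standard normals. Assumption 2.1 is the case $u_t=0$.

Under Assumption 2.3, and given the earlier epochs, (2) holds with $u_t$ the direction of $\widehat\theta_t^{(m-1)}$, or $u_t=0$ if that vector vanishes. Indeed, the greedy choice depends only on the components along $u_t$, which are independent of the orthogonal components.

**Theorem 5.2 (One iteration).** *Fix a basis $B$ and put $D=\mathrm{SD}(B,B^\star)$. Suppose both blocks follow (2) and are $(\omega_0,\tau)$-large, and that*
$$D\le\omega_0,\qquad r\nu\le\omega_0,\qquad \max_t\|(I-BB^\top)u_t\|\le\frac{\omega_0}{\kappa\sqrt r}.$$
*Then, for a constant $C_1\ge1$, with probability at least $1-e^{-\tau}$,*
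$$\|Bw_t-\theta_t^\star\|\le C_1(D+\nu)\|\theta_t^\star\|\ \text{ for all }t,\qquad \mathrm{SD}(B^+,B^\star)\le\Big(1-\frac1{20\kappa^2}\Big)D+\frac\nu{20}.$$

Given $\epsilon\in(0,1)$, set
$$\epsilon_{\rm noise}=4C_1\kappa^2\nu,\qquad\bar\epsilon=\max(\epsilon,\epsilon_{\rm noise}),\qquad L=20\kappa^2\log(1/\bar\epsilon).$$
LMV's hypotheses are that, for a small constant $c_0$, a large constant $C_0$, and every $m$,
$$\begin{aligned}
\nu^2&\le c_0/(\mu r^3\kappa^6\mathcal G_1),\\
\Delta_mT&\ge C_0\mu^2\kappa^6dr^2\big(\mu^2\kappa^2r+\log(1/\bar\epsilon)\big),\\
\Delta_m&\ge C_0\kappa^2(r+\log T+\log d)\log(1/\bar\epsilon).
\end{aligned}\tag{3}$$

**Theorem 5.3 (Estimation).** *Assume (3). Assume either Assumption 2.1, or Assumption 2.3 with $\epsilon\le N^{-1/4}$. With probability at least $1-Ld^{-10}$, simultaneously for all $m\ge1$ and all $t$,*
$$\mathrm{SD}(\widehat B^{(m)},B^\star)\le\bar\epsilon,\qquad\|\widehat\theta_t^{(m)}-\theta_t^\star\|\le\bar\epsilon\|\theta_t^\star\|.$$

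The first case is LMV's Theorem 5.3. Theorems 5.1–5.3 are proved in Appendix B.

**Sample complexity.** The proof never uses the summand $\mu^2\kappa^2r$ in (3). The requirement of order $dr^3$ can therefore be deleted.

**Time and communication complexity.** These are unchanged. An iteration takes $O(nTdr)$ operations, and each node sends $dr$ numbers.

**Theorem 5.4 (Regret).** *Assume (3), and let $\delta\in(0,1)$.*

*(a) Under Assumption 2.1, with probability at least $1-\delta-Ld^{-10}$,*
$$\mathcal R_{N,T}\le2\mu\sigma^\star_{\max}\sqrt{rNT\log(1/\delta)}\,(1+\log\log N).\tag{4}$$
*In fact, $\mathcal R_{N,T}=0$ almost surely.*

*(b) Under Assumption 2.3 with $\epsilon\le N^{-1/4}$, with probability at least $1-\delta-Ld^{-10}$,*
$$\mathcal R_{N,T}\le\mu\sigma^\star_{\max}\sqrt{rNT}\,\Big(\sqrt{8\log K}+\sqrt{\log(1/\delta)}\Big).\tag{5}$$
*This implies (4) whenever $\sqrt{\log(1/\delta)}\,\log\log N\ge\sqrt{2\log K}$, and in particular for all $\delta\le1/K$.*

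Part (a) is LMV's Theorem 5.4, and part (b) is its nondegenerate counterpart. Appendix C proves both. It also shows that (4) is false under Assumption 2.3 if $\delta$ is unrestricted.

## 6. Conclusion and Future Work

After conditioning, an AltGDmin step is a linear contraction plus Gaussian noise and a quadratic remainder. This gives a short proof of LMV's guarantees that also accommodates greedy selection. For Gaussian arms, we have not optimized the dependence of the constants on $K$ or the condition $\epsilon\le N^{-1/4}$. Non-Gaussian arms would need a substitute for the conditioning step.

## A. Preliminaries

**Proposition A.1 (Conditioning).** *Let $G$ be an $n\times d$ standard Gaussian matrix, and let $y=Gx+\eta$, with $x$ fixed and $\eta\sim\mathcal N(0,\sigma^2I)$ independent of $G$. If $s^2=\|x\|^2+\sigma^2>0$, then $y\sim\mathcal N(0,s^2I)$ and*
$$G=yx^\top/s^2+\widetilde G,$$
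*where $\widetilde G$ is independent of $y$ and has i.i.d. $\mathcal N(0,I-xx^\top/s^2)$ rows.*

*Proof.* For a row $g_i$ of $G$, the vector $g_i-y_ix/s^2$ is jointly Gaussian with $y_i$, is uncorrelated with it, and has the stated covariance. ∎

We also use Hoeffding's inequality, the bound $\mathbb P(\chi_n^2/n\notin[\frac12,2])\le2e^{-cn}$, and three standard facts.

**Proposition A.2** (Gaussian concentration and Poincaré inequalities; Boucheron et al., 2013, Theorems 5.6 and 3.20). *Let $x$ be a Gaussian vector, with any mean, whose covariance has norm at most $b^2$. For $\tau\ge1$, with probability at least $1-e^{-\tau}$,*
$$\big|\|x\|-(\mathbb E\|x\|^2)^{1/2}\big|\le Cb\sqrt\tau.$$

**Proposition A.3** (Vershynin, 2012, Theorem 5.39, after whitening). *Let $\Psi\in\mathbb R^{n\times k}$ have i.i.d. rows with sub-Gaussian norm at most $C$ and second-moment matrix at least $cI$. There are $c',C'>0$, depending only on $c,C$, such that if $n\ge C'k$, then all singular values of $\Psi/\sqrt n$ lie in $[c',C']$ with probability at least $1-2e^{-c'n}$.*

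**Proposition A.4** (Sub-Gaussian Azuma inequality). *Let $(x_j)$ be adapted, with conditional sub-Gaussian norms bounded by deterministic numbers $b_j$. With probability at least $1-\delta$,*
$$\sum_j\big(x_j-\mathbb E[x_j\mid\text{past}]\big)\le C\Big(\log(1/\delta)\sum_jb_j^2\Big)^{1/2}.$$

## B. Guarantees for the LRRL-AltGDMin Estimator

Rescale the rewards so that $\sigma^\star_{\max}=1$ and $\gamma=0.4$. Abbreviate $\theta_t=\theta_t^\star$ and $\sigma=\sigma_\eta$. Then
$$\|\theta_t\|^2\le\mu^2r/T,\qquad r/\kappa^2\le\sum_t\|\theta_t\|^2\le r,\qquad T\sigma^2\le r\nu^2.\tag{6}$$
Below, "w.h.p." means with probability at least $1-e^{-\tau}/5$, and each proof uses at most five such events. By (1), an event of probability $1-Ce^{-cn}$ for each task holds for all tasks w.h.p.

Define
$$Q=I-BB^\top,\quad D=\|QB^\star\|_F,\quad F=\|Q\Theta^\star\|_F,\quad\Gamma=F^2/D,\quad E=BW-\Theta^\star,$$
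with $\Gamma=0$ if $D=0$. Since $D/\kappa\le F\le D$,
$$D/\kappa^2\le F/\kappa\le\Gamma\le D.\tag{7}$$

**Lemma B.1.** *If $\nabla=EAW^\top+Z$, where $A$ is diagonal with entries in $[\frac12,2]$, then*
$$\mathrm{SD}(B^+,B^\star)\le D-\Gamma/10+\|QZ\|_F+\|E\|_F^2+\|\nabla\|_F^2.$$

*Proof.* Put $Q^+=I-B^+B^{+\top}$ and $J=\gamma\nabla B^\top$. Since $Q^+(B-\gamma\nabla)=0$, we have $Q^+=Q^+Q+Q^+J$. Substituting this identity into its own last term gives
$$Q^+=Q^+(Q+QJ+J^2).\tag{8}$$
Hence $\mathrm{SD}(B^+,B^\star)\le\|(Q+QJ)B^\star\|_F+\|\nabla\|_F^2$.

Now $QE=-QB^\star W^\star$ and $W^\top B^\top B^\star=W^{\star\top}+E^\top B^\star$. With $H=\gamma W^\star AW^{\star\top}$, it follows that
$$(Q+QJ)B^\star=QB^\star(I-H)+\gamma QEAE^\top B^\star+\gamma QZB^\top B^\star.$$
The last two terms have Frobenius norms at most $\|E\|_F^2$ and $\|QZ\|_F$. Since $0\preceq H\preceq I$, we have $(I-H)^2\preceq I-H$, and so
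$$\|QB^\star(I-H)\|_F^2\le D^2-F^2/5\le(D-\Gamma/10)^2.\qquad∎$$

### B.1. Proof of Theorem 5.2

Let $e_t=Bw_t-\theta_t$, $s_t^2=\|e_t\|^2+\sigma^2$, and $S^2=\sum_ts_t^2$. The constants $C$ below do not depend on $\omega_0$.

**Minimization.** Write the noise in the first block as $-\sigma\zeta_t$, with $\zeta_t$ standard Gaussian, and put $\Psi_t=[\Phi_t\ \ \zeta_t]$. The least-squares solution $w_t$ fits at least as well as $B^\top\theta_t$, so
$$\|\Psi_t(e_t,\sigma)\|\le\|\Psi_t(-Q\theta_t,\sigma)\|.$$
Both arguments lie in the fixed space $\mathrm{span}(B,\theta_t)\times\mathbb R$, of dimension at most $r+2$. The rows of $\Psi_t$ are sub-Gaussian, and each eigenvalue of their second-moment matrix is $1$ or $\mathbb E\xi^2$. Proposition A.3 on this space gives, w.h.p. for all $t$,
$$s_t\le C_1(\|Q\theta_t\|+\sigma)\le C_1(D+\nu)\|\theta_t\|.$$
This proves the first assertion. With (6) and $D,r\nu\le1$, it also gives
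$$S\le C(F+\sqrt r\nu),\qquad\|w_t\|\le C\mu\sqrt{r/T},\qquad\|W\|\le1+S\le C.\tag{9}$$

**Gradient.** Condition on the first block. We claim that $\nabla=EAW^\top+Z$ as in Lemma B.1, with
$$\|Z\|_F\le CS,\qquad\|QZ\|_F\le\frac{C\omega_0S}{\kappa\sqrt r}.\tag{10}$$

First let all $u_t=0$, and condition on the residuals $\rho_t=\Phi_te_t-\eta_t$ in the second block. By Proposition A.1,
$$\Phi_t^\top\rho_t/n=a_te_t+z_t,\qquad a_t=\|\rho_t\|^2/(ns_t^2),\tag{11}$$
where the $z_t$ are independent centered Gaussians with covariance at most $(a_ts_t^2/n)I$. Each $na_t$ is $\chi^2_n$, so w.h.p. all $a_t\in[\frac12,2]$. (If $s_t=0$, take $a_t=1$ and $z_t=0$.)

Take $A=\mathrm{diag}(a_t)$ and $Z=\sum_tz_tw_t^\top$. Viewed as a Gaussian vector, $Z$ has covariance of norm at most $b^2$ and trace at most $db^2$, where
$$b^2=\frac Cn\sum_ts_t^2\|w_t\|^2\le\frac{C\mu^2rS^2}{nT}.$$
Proposition A.2 and (1) give, w.h.p.,
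$$\Big\|\sum_tz_tw_t^\top\Big\|_F\le Cb\sqrt{d+\tau}\le\frac{C\omega_0S}{\kappa\sqrt r},\tag{12}$$
which proves (10).

**Contraction.** By (9) and (10), $\|E\|_F^2+\|\nabla\|_F^2\le CS^2$. By (7) and (9),
$$S^2\le C(D\Gamma+r\nu^2)\le C\omega_0(\Gamma+\nu),\qquad\frac S{\kappa\sqrt r}\le C(\Gamma+\nu).$$
Lemma B.1 now gives
$$\mathrm{SD}(B^+,B^\star)\le D-\Gamma/10+C\omega_0(\Gamma+\nu).$$
Choose $\omega_0$ so that $C\omega_0\le1/20$, and use $\Gamma\ge D/\kappa^2$. This finishes the proof for Gaussian designs.

**Greedy blocks.** For general $u_t$, only (10) remains to be checked. Drop the task index and write $\Phi=G\Pi+\boldsymbol\xi u^\top$, where $\Pi=I-uu^\top$ and $\boldsymbol\xi$ holds $n$ independent copies of $\xi$. The residual is $\rho=\rho'+(u^\top e)\boldsymbol\xi$, with $\rho'=G\Pi e-\eta$. Applying (11) to $(G,\Pi e,\rho')$ gives
$$\Phi^\top\rho/n=ae+\Pi z+z'+\beta u,$$
where
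$$z'=(u^\top e)\Pi G^\top\boldsymbol\xi/n,\qquad\beta=\boldsymbol\xi^\top\rho/n-a\,u^\top e.$$
W.h.p., every task has $a\in[\frac12,2]$ and, by Proposition A.3, $\|\boldsymbol\xi\|\le C\sqrt n$. Then $\|\rho\|\le C\sqrt n\,s$ and $|\beta|\le Cs$. The vectors $\Pi_tz_t$ given the $\rho'_t$, and the vectors $z_t'$ given the $\boldsymbol\xi_t$, are independent centered Gaussians with covariance at most $(Cs_t^2/n)I$. So (12) applies to each family. The remaining term $U=\sum_t\beta_tu_tw_t^\top$ satisfies $\|U\|_F\le CS$ and $\|QU\|_F\le CS\max_t\|Qu_t\|$, because $\|W\|\le C$. This proves (10). ∎

### B.2. Proof of Theorem 5.1

In this proof, put $s_t^2=\|\theta_t\|^2+\sigma^2\le2\|\theta_t\|^2$ and $a_t=\|h_t\|^2/(ns_t^2)$. The entries $\zeta_{i,t}$ of $Y_t/s_t$ are independent standard normals, and $\mathbb E[\zeta^2\mathbf 1_{|\zeta|\le2}]>0.7$. Hence, w.h.p. for all $t$,
$$\frac12\le\frac1n\sum_i\zeta_{i,t}^2\mathbf 1_{|\zeta_{i,t}|\le2}\le\frac1n\sum_i\zeta_{i,t}^2\le2.$$
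On this event, (6) gives $\alpha\ge4(\mu^2r/T+\sigma^2)\ge4s_t^2$, and therefore $a_t\in[\frac12,2]$.

Condition on all rewards in the block, which also fixes $\alpha$. By Proposition A.1, the columns of $X$ are independent Gaussians with means $a_t\theta_t$ and covariances $\frac{a_t}n(s_t^2I-\theta_t\theta_t^\top)$. Thus
$$\mathbb E XX^\top=\lambda I+\Lambda,\qquad\lambda=\frac1n\sum_ta_ts_t^2\le\frac{4r}n\le1,\qquad\Lambda=\sum_ta_t\Big(a_t-\frac1n\Big)\theta_t\theta_t^\top.$$
As $n\ge4$, the matrix $\Lambda$ has range $\mathrm{span}(B^\star)$, and its nonzero eigenvalues lie in $[1/(8\kappa^2),4]$.

For a unit vector $v$, the Gaussian vector $X^\top v$ has $\mathbb E\|X^\top v\|^2\le5$ and covariance at most $\frac{4\mu^2r}{nT}I$. Apply Proposition A.2, with parameter $C(d+\tau)$, at each point of a $\frac14$-net of the unit sphere of size at most $9^d$. By (1), w.h.p. at all these points,
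$$\big|\|X^\top v\|^2-\mathbb E\|X^\top v\|^2\big|\le\frac{C\omega}{\kappa^2\sqrt r}.$$
The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. So $\Xi=XX^\top-\lambda I-\Lambda$ satisfies $\|\Xi\|\le C\omega/(\kappa^2\sqrt r)$.

The columns of $B_0$ are top eigenvectors of $\Lambda+\Xi$. By Weyl's inequality, its other eigenvalues have magnitude at most $\|\Xi\|$. With $Q_0=I-B_0B_0^\top$, we obtain $\|Q_0\Lambda\|\le2\|\Xi\|$, and hence
$$\|Q_0B^\star\|_F\le8\kappa^2\sqrt r\,\|Q_0\Lambda\|\le C\omega.\qquad∎$$

### B.3. Proof of Theorem 5.3

Choose $\omega\le\omega_0$ so that Theorem 5.1 gives $D_0:=\mathrm{SD}(B_0,B^\star)\le\min\{\omega_0,1/(4C_1)\}$.

Let $n_m$ be the block size in epoch $m$. Since $n_1\ge\mathcal G_1/(3L)$, (3) gives
$$n_1\ge\tfrac{C_0}{60}(r+\log T+\log d),\qquad n_1T\ge\tfrac{C_0}{60}\mu^2\kappa^4r^2d.$$
For $m\ge2$, we have $\mathcal G_m/\mathcal G_{m-1}\ge N^{2^{-(M-1)}}>2$, so $n_m\ge2^{m-2}n_1\ge mn_1/2$. For large $C_0$, every block of epoch $m$ is therefore $(\omega,12m\log d)$-large. Also, $\mathcal G_1=\sqrt N$ exceeds any prescribed constant. For small $c_0$, (3) ensures $\max(r,\kappa^2)\nu\le\omega_0$ and $\epsilon_{\rm noise}\le N^{-1/4}$.

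Let $D_j$ be the subspace distance after $j$ iterations in total, and let $q=1-1/(20\kappa^2)$. Induction with Theorem 5.2 gives
$$D_j\le q^jD_0+(1-q^j)\kappa^2\nu\le\omega_0.$$
For $j\ge L-1$ we have $q^j\le2\bar\epsilon$, and so
$$C_1(D_j+\nu)\le2C_1D_0\bar\epsilon+2C_1\kappa^2\nu\le\bar\epsilon.$$
This yields both conclusions at the end of every epoch.

The induction also needs the hypothesis on $u_t$. It is trivial under Assumption 2.1 and in the first epoch. Otherwise $\bar\epsilon\le N^{-1/4}$, and the bounds already obtained for the previous estimate and the current basis give
$$\|Qu_t\|\le\frac{2\bar\epsilon}{1-\bar\epsilon}\le4N^{-1/4}\le\frac{\omega_0}{\kappa\sqrt r}.$$
The last step uses $\sqrt N=\Delta_1\ge C_0\kappa^2r$.

The total failure probability is at most $d^{-12}+L\sum_{m\ge1}d^{-12m}\le Ld^{-10}$. ∎

## C. Regret Analysis Proofs

*Proof of Theorem 5.4(a).* Each $R_{i,t}$ is nonnegative. It has mean zero because $\phi_{i,t}$ and $\phi^\star_{i,t}$ do. Hence it vanishes almost surely. ∎

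*Proof of Theorem 5.4(b).* Put $V=\mu\sigma^\star_{\max}\sqrt{rNT}$, so that $\sqrt N\sum_t\|\theta_t^\star\|\le V$. Recall that $\mathbb E\xi\le\sqrt{2\log K}$.

Order the pairs $(i,t)$ lexicographically, fix one, and condition on its past. Let $u$ be the current vector $u_t$ in (2), let $v=\theta_t^\star/\|\theta_t^\star\|$, and put $\ell_{i,t}=1-u^\top v$. The best arm has expected reward $\|\theta_t^\star\|\mathbb E\xi$, and the played feature has mean $(\mathbb E\xi)u$. Therefore
$$\mathbb E[R_{i,t}\mid\text{past}]=\|\theta_t^\star\|\,\ell_{i,t}\,\mathbb E\xi.$$
Since the played arm maximizes $\phi^\top u$ among the offered features $\phi^1,\dots,\phi^K$,
$$0\le R_{i,t}\le2\|\theta_t^\star\|\max_k|(v-u)^\top\phi^k|.$$
As $\|v-u\|^2\le2\ell_{i,t}$, the conditional sub-Gaussian norm of $R_{i,t}$ is at most $C\|\theta_t^\star\|\sqrt{\ell_{i,t}}$.

Set $p_i=1$ for $i\le\sqrt N$ and $p_i=N^{-1/2}$ otherwise, so that $\sum_ip_i\le2\sqrt N$. On the event of Theorem 5.3, we have $\ell_{i,t}\le p_i$ throughout. In the first epoch this holds because $u=0$. Afterwards, the angle $\psi$ between $u$ and $v$ is acute with $\sin\psi\le\bar\epsilon$, so
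$$\ell_{i,t}=1-\cos\psi\le\sin^2\psi\le N^{-1/2}.$$

Apply Proposition A.4 to the variables $R_{i,t}\mathbf 1\{\ell_{i,t}\le p_i\}$, whose indicators are determined by the past. With probability at least $1-\delta-Ld^{-10}$,
$$\mathcal R_{N,T}\le2V\,\mathbb E\xi+CN^{-1/4}V\sqrt{\log(1/\delta)}.$$
For large $C_0$ we have $CN^{-1/4}\le1$, which gives (5), and $\log\log N\ge\sqrt2$. Comparing (5) with (4) gives the last assertion. ∎

**Remark C.1 (The restriction on $\delta$ is needed).** Under Assumption 2.3, take all $\theta_t^\star$ equal, $\sigma_\eta=0$, $d=T=N$ and $\epsilon=N^{-1/4}$. Then $r=\mu=\kappa=1$, and (3) holds for large $N$. The regret of the first epoch is a sum of $N^{3/2}$ i.i.d. terms with total mean $V\mathbb E\xi$. By Chebyshev's inequality,
$$\mathbb P\big(\mathcal R_{N,T}\le V\mathbb E\xi/2\big)\le CN^{-3/2}.$$
Choose $\delta$ so that $4\sqrt{\log(1/\delta)}(1+\log\log N)=\mathbb E\xi$. Then (4) would give this event probability at least $1-\delta-Ld^{-10}\ge c(\log\log N)^{-2}$, a contradiction for large $N$. Since $\mathbb E\xi$ is at least an absolute constant times $\sqrt{\log K}$, the threshold in Theorem 5.4(b) is sharp up to a constant factor.
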